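\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setcitestyle{authoryear,round}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{example}{Example}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\Lift}{\mathsf{L}}
\newcommand{\Sph}{\mathsf{S}}
\newcommand{\polylog}{\operatorname{polylog}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The iteration complexity of robust mean estimation via reweighting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

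\begin{abstract}
We ask how many iterations are needed by robust estimators that repeatedly reweight the data. Zhu, Jiao and Steinhardt showed that descent along a generalized quasi-gradient estimates a $d$-dimensional mean in a number of iterations linear in $d$. Other reweighting schemes need $\polylog d$ iterations.

We prove that no scheme based on approximate weighted means and covariances can use fewer than $\Omega(\log d/\log\log d)$. This holds for a Gaussian with identity covariance and for error as large as $\polylog d$. In each iteration the algorithm may try quasi-polynomially many arbitrary weightings, see each covariance to within $1/\polylog d$ in Frobenius norm, and ask arbitrary statistical queries of tolerance $d^{-0.99}$.

The bound is tight. When the good points have bounded sixth moments, we give a filter that reaches error $O(\sqrt\epsilon)$ at corruption level $\epsilon$ in $O(\log d/\log\log d)$ iterations. Under bounded covariance alone, $O(\log d)$ iterations suffice, and the best error after $T\ll\log d/\log\log d$ iterations is $d^{\Theta(1/T)}$.
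\end{abstract}

\tableofcontents
\newpage

\section{Introduction and main results}

Most efficient robust estimators in high dimensions are iterative. They keep a weight for each observation, inspect the mean and covariance of the weighted data, and lower the weights of suspicious points. We determine how many such iterations are needed for the most basic task.

\begin{problem}[Robust mean estimation]\label{prob.mean}
The data have distribution $P=(1-\epsilon)G+\epsilon B$ on $\R^d$. The good distribution $G$ has covariance $\Sigma_G\preceq I$ and mean $\mu_G$ with $\|\mu_G\|\le\sqrt d$, while $B$ is arbitrary. Estimate $\mu_G$ in Euclidean norm.
\end{problem}

\citet{zhu2020} explain why this problem is tractable. It is enough to find a reweighting $q$ of $P$ that deletes little mass and makes $\|\Sigma_q\|$ small. This objective is not convex, but it has a \emph{generalized quasi-gradient}: a score $g(x;q)$ that any low-regret algorithm can use in place of a gradient. They take $g(x;q)=\ip{v}{x-\mu_q}^2$, where $v$ is an approximate top eigenvector of $\Sigma_q$. This gives $O(d)$ iterations under bounded covariance, and $\tilde O(d/\epsilon^2)$ iterations for the sharper rate available under near-identity covariance \citep[Theorems 4.1 and 4.5]{zhu2020}. Related first-order methods are analyzed by \citet{cheng2020} and \citet{oliveira2026}.

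The framework leaves the choice of score open, and scores that use more of the spectrum are faster. Matrix multiplicative weights needs $O(\log d)$ iterations for each constant-factor decrease of $\|\Sigma_q\|$ \citep{dong2019}, and scores built from powers of $\Sigma_q$ also give polylogarithmic counts \citep{dkklt2022,dkpp2022}. The recursion of \citet{lai2016} has $O(\log d)$ levels and loses a factor $\sqrt{\log d}$ in the error. Could a better score, step size or projection remove the logarithm? To treat all such choices at once, we restrict only what the algorithm sees.

\begin{definition}[Reweighting algorithm]\label{def.oracle}
A \emph{query} is a measurable function $w:\R^d\to[0,1]$. Let $m=\E_P[w]$ and $q=wP/m$. An \emph{$(\eta,\tau)$-oracle} returns $\hat m,\hat\mu,\hat\Sigma$ with $|\hat m-m|\le\tau$. If $m\ge\eta$ and $q$ has finite second moments, it also guarantees
\begin{align*}
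\|\hat\mu-\mu_q\|\le\eta,\qquad \|\hat\Sigma-\Sigma_q\|_F\le\eta .
\end{align*}
A \emph{$T$-round reweighting algorithm} submits at most $Q$ queries in each of $T$ rounds and then outputs an estimate. It may be randomized, and its queries may depend in any way on the answers from earlier rounds.
\end{definition}

Our main result is that the logarithm is unavoidable, up to a factor $\log\log d$ (formal version Theorem~\ref{thm.lower}).

\begin{theorem}[Informal]
Fix $\epsilon\in(0,1/2)$, and let $\eta=1/\polylog d$, $\tau=d^{-0.99}$ and $Q=2^{\polylog d}$. Every reweighting algorithm with error $\polylog d$ needs $\Omega(\log d/\log\log d)$ rounds, even if $G=N(\mu,I)$. An algorithm with $T\ll\log d/\log\log d$ rounds has error $d^{\Omega(1/T)}$.
\end{theorem}

We know of no published lower bound on the number of iterations for this problem that applies beyond particular algorithms. Appendix~\ref{app.related} describes the closest results for other problems.

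The factor $\log\log d$ is not an artifact of the proof (formal versions Theorems~\ref{thm.cov} and~\ref{thm.sixth}).

\begin{theorem}[Informal]
Let $\epsilon\le1/20$. For $T\le\lceil\log d\rceil$, a reweighting algorithm attains error $O(\sqrt\epsilon\,d^{1/(2T)})$ in $O(T)$ rounds. In particular, it attains the optimal error $O(\sqrt\epsilon)$ in $O(\log d)$ rounds. If $G$ has bounded sixth moments, error $O(\sqrt\epsilon)$ is attained in $O(\log d/\log\log d)$ rounds.
\end{theorem}

For Gaussian data and fixed small $\epsilon$, the iteration complexity is therefore $\Theta(\log d/\log\log d)$ at every error level from $C\sqrt\epsilon$ to $\polylog d$.

\subsection{Constructing the hard distribution}

We draw a random chain of subspaces $\R^d=V_0\supset V_1\supset\dots\supset V_T$, each smaller than the last by a polylogarithmic factor in dimension. The mean is hidden in $V_T$. The outliers come in layers, and layer $j$ has large variance on $V_j\cap V_{j+1}^\perp$. Its variance on $V_{j+1}$ is lower by exactly the amount that the deeper layers add there. Hence the covariance of the data shows only $V_1$. After layer $1$ is removed it shows $V_2$, and so on.

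The difficulty is that an arbitrary weight function might skip layers. We make the layers indistinguishable by their norms in every subspace that the algorithm knows. A fixed weight function must then separate them by direction, and the directions are randomly rotated. We show that such a function responds almost only to the first two moments of the direction, which cancel. So each round reveals at most one new subspace.

\subsection{Faster algorithms from a spectral quasi-gradient}

Our algorithms score a point by the part of the covariance that exceeds a threshold $\Lambda$:
\begin{align*}
g(x;q)=(x-\mu_q)^\top(\Sigma_q-\Lambda I)_+(x-\mu_q).
\end{align*}
Up to an additive constant, this is the gradient of $\frac12\|(\Sigma_q-\Lambda I)_+\|_F^2$. One filter step with a version of this score divides $\tr(\Sigma_q-\Lambda I)_+$ by $\Omega(\Lambda)$, which gives the first upper bound. To save the factor $\log\log d$, we use the fact that a step can make little progress only if the next one deletes a lot of mass. The outliers cannot pay for many such steps.

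\subsection{Notation and discussion on the oracle model}

{\bf Notation:} We write $\|\cdot\|$ for the Euclidean and operator norms, $\ip{A}{A'}=\tr(AA')$ for symmetric matrices, and $A_+$ for the positive part of $A$. A subspace $V$ has projector $\Pi_V$, unit sphere $S(V)$ and rotation group $SO(V)$. The standard Gaussian on $\R^d$ is $\gamma$. For a signed measure $\sigma$ we put $\sigma[f]=\int f\,d\sigma$. We set $z=(1,x)\in\R^{d+1}$, so that $\sigma[w\,zz^\top]$ lists the weighted moments of order at most two. Logarithms are natural. The letters $C,c$ denote absolute constants, and $d$ is always larger than an absolute constant.

Definition~\ref{def.oracle} covers every method that computes its scores from approximate weighted means and covariances, and its step sizes and normalizing constants from approximate averages. The weights need not decrease, and they need not be functions of quadratic scores. The first output $\hat m$ is an unrestricted statistical query \citep{kearns1998}. Our lower bound thus also applies to every statistical query algorithm with tolerance $n^{-1/2}$, where $n\le d^{2-\Omega(1)}$.

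The model does not cover algorithms that inspect individual points or rely on exact arithmetic. Some limit on accuracy is needed, since one exact real number can encode an entire finite dataset. Our construction also does not hide its fourth moments, which a much more accurate oracle would report. Section~\ref{sec.finite} transfers the lower bound to finite datasets.

\section{What one reweighting can see}\label{sec.one}

In this section we show that a fixed weight function can barely tell apart two randomly rotated distributions whose radii have the same law and whose first two moments agree. We first describe the distributions that we use, and then prove the estimate.

\subsection{Distributions with a Gaussian radius}

Throughout this section, $V\subseteq\R^d$ is a subspace of dimension $D$.

\begin{definition}[Lift]
Let $\nu$ be a probability measure on $S(V)$. Its \emph{lift} $\Lift_V\nu$ is the law of $y+r\omega$, where $y$ is standard Gaussian on $V^\perp$, $r\sim\chi_D$ and $\omega\sim\nu$ are independent. We extend $\Lift_V$ to finite signed measures by linearity.
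\end{definition}

The lift of the uniform measure is $\gamma$. Other covariances are obtained as follows.

\begin{example}[Prescribed covariance]\label{ex.cov}
Let $A$ be symmetric and supported on $V$, with $\tr A=0$ and $\Pi_V+A\succeq0$. Let the eigenspaces of $\Pi_V+A$ in $V$ have dimensions $D_i$ and eigenvalues $c_i$. Draw $\omega_i$ independently and uniformly from their unit spheres, and put $\omega=\sum_i\sqrt{c_iD_i/D}\,\omega_i$. This is a unit vector. We write $\Sph(V,A)$ for the lift of its law, which has mean zero and covariance $I+A$. In particular, $\Sph(V,0)=\gamma$.
\end{example}

We need two regularity conditions on the direction $\omega$.

\begin{definition}
A probability measure $\nu$ on $S(V)$ is \emph{$(\beta,k)$-spread} if it is symmetric under $\omega\mapsto-\omega$ and independent $\omega,\omega'\sim\nu$ satisfy
\begin{align*}
\E\ip{\omega}{\omega'}^{2i}\le(2i-1)!!\Big(\frac{1+\beta}{D}\Big)^i\qquad\text{for all }2i\le k .
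\end{align*}
It is \emph{$K$-equatorial about $u\in S(V)$} if it is invariant under the orthogonal maps of $V$ that fix $u$ and is supported on $\{|\ip{\omega}{u}|\le K/\sqrt D\}$.
\end{definition}

The next lemma allows us to view Example~\ref{ex.cov} from a larger subspace. It is proved in Appendix~\ref{app.spread}.

\begin{lemma}\label{lem.spread}
Let $W\subseteq V$ have dimension $D'$. Then $\Sph(W,A)=\Lift_V\nu$ for a $(\beta,k)$-spread measure $\nu$ on $S(V)$, where $1+\beta=(1+\|A\|_F^2/D')(1+k/D')$.
\end{lemma}

\subsection{Two matching moments suffice}

\begin{lemma}[Random rotations]\label{lem.rotation}
Let $k\ge6$ be even, $1/D\le\beta\le1$, and $C_0(K^2+k^3)\le D^{1/4}$ for a large absolute constant $C_0$. Let $\nu=\sum_{i=1}^4a_i\nu_i$, where $|a_i|\le1$ and each $\nu_i$ is $(\beta,k)$-spread or $K$-equatorial. Assume $\nu[f]=0$ for every polynomial $f$ of degree at most two. Let $h$ be a bounded measurable map from $S(V)$ to a Euclidean space, and let $U$ be uniform on $SO(V)$. Then with probability at least $1-2e^{-k}$,
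\begin{align*}
\Big\|\int h(U\omega)\,\nu(d\omega)\Big\|\le\frac{\delta}{D}\sup\|h\|,\qquad\text{where }\delta=Ck^{12}\big(\sqrt\beta+D^{-1/8}\big).
\end{align*}
\end{lemma}

The proof, in Appendix~\ref{app.rotation}, expands $h$ in spherical harmonics. A general bound at degree four would have order $1/D$. That is not enough, because $xx^\top$ has Frobenius norm of order $D$ on $V$. The extra factor $\sqrt\beta$ is what lets us hide the weighted covariance.

\begin{theorem}[One reweighting]\label{thm.one}
In the setting of Lemma~\ref{lem.rotation}, assume $D\ge\sqrt d$. Let $\sigma$ be the lift of the image of $\nu$ under $U$. For every fixed $w:\R^d\to[0,1]$, with probability at least $1-4e^{-k}$,
\begin{align*}
|\sigma[w]|\le\delta/D,\qquad\|\sigma[w\,zz^\top]\|_F\le10\delta .
\end{align*}
\end{theorem}

\begin{proof}
Write $x=y+r\omega$, and let $\E$ average over $y$ and $r$ with $\omega$ fixed. The first bound is Lemma~\ref{lem.rotation} for $h(\omega)=\E[w]$. For the second we take $h(\omega)=\E[w\,zz^\top]$ and show that $\|h\|_F\le10D$.

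We test against unit vectors, and against symmetric matrices $A$ with $\|A\|_F=1$, for which $\operatorname{Var}(y^\top Ay)\le2$. Cauchy--Schwarz then gives
\begin{align*}
\|\E[wy]\|\le1,\qquad\|\E[wry]\|\le\sqrt D,\qquad\|\E[w(yy^\top-\Pi_{V^\perp})]\|_F\le\sqrt2 .
\end{align*}
Also $\E[wr]\le\sqrt D$, $\E[wr^2]\le D$ and $\|\Pi_{V^\perp}\|_F\le\sqrt d\le D$. Therefore $\|\E[wx]\|\le1+\sqrt D$ and $\|\E[wxx^\top]\|_F\le2D+2\sqrt D+\sqrt2$. Adding the blocks of $zz^\top$ gives $\|h\|_F\le10D$.
\end{proof}

\section{From one round to many}\label{sec.lower}

We now state the lower bound in full. After constructing the hard distribution, we apply Theorem~\ref{thm.one} once for each of its layers.

\begin{theorem}[Lower bound for reweighting algorithms]\label{thm.lower}
Let $\epsilon\in(0,1/2)$, $\eta\in(0,1)$, $\theta\in(0,1/2]$ and $\Delta,Q\ge1$. Put $\tau=d^{-1+\theta}$, and assume
\begin{align}\label{eqn.T}
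1\le T\le\frac{\theta\log d}{300\log H},\qquad\text{where }H=\frac{\Delta\log(dQ)}{\epsilon\eta}.
\end{align}
For every $T$-round reweighting algorithm there are a distribution $P=(1-\epsilon)N(\mu,I)+\epsilon B$ with $\|\mu\|=2\Delta\le\sqrt d$ and an $(\eta,\tau)$-oracle for $P$ such that the algorithm has error at least $\Delta$ with probability at least $0.9$.
\end{theorem}

\subsection{The construction}

Since $H\ge\log d$, the parameter $H$ exceeds any absolute constant. We make no attempt to optimize exponents, and set
\begin{align*}
\alpha=\frac{\epsilon}{2T},\qquad a=H^6,\qquad\lambda=H^{70},\qquad d_0=d,\qquad d_j=\lfloor d_{j-1}/\lambda\rfloor .
\end{align*}
By \eqref{eqn.T},
\begin{align}\label{eqn.dims}
d_T\ge d(2\lambda)^{-T}\ge d^{1-\theta}\ge\sqrt d\ge\lambda^4 .
\end{align}
Let $V_0=\R^d$, and let $V_j$ be a uniformly random subspace of $V_{j-1}$ of dimension $d_j$ for $j=1,\dots,T$. Let $u$ be uniform on $S(V_T)$. Write $\Pi_j=\Pi_{V_j}$, and define the traceless matrices
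\begin{align*}
E_j=\Pi_j-\frac{d_j}{d_{j-1}}\Pi_{j-1},\qquad E_*=uu^\top-\frac{1}{d_{T-1}}\Pi_{T-1}.
\end{align*}
They satisfy $\|E_j\|_F^2\le d_j$ and $\|E_*\|_F\le1$.

The good distribution will be $\phi=N(2\Delta u,I)$. It is not a lift, but it almost fits under a lift with mean zero. Appendix~\ref{app.last} proves the following.

\begin{lemma}[Hiding the mean]\label{lem.last}
There are a measure $\nu_u$ on $S(V_{T-1})$, which has mean zero and is $H^2$-equatorial about $u$, and a probability measure $\tilde\phi$ on $\R^d$, such that
\begin{align*}
(1-\epsilon/2)\,\Lift_{V_{T-1}}\nu_u\ge(1-\epsilon)\tilde\phi,\qquad\int\|z\|^2\,d|\phi-\tilde\phi|\le H^{-16}/d .
\end{align*}
The law of $\ip{\omega}{u}$ under $\nu_u$ does not depend on $u$ or $V_{T-1}$.
\end{lemma}

By symmetry about $u$, the covariance of $\Lift_{V_{T-1}}\nu_u$ is $I+\kappa E_*$ for some $\kappa$. The support condition gives $|\kappa|\le2H^4$. Put $b=(1-\epsilon/2)\kappa/\alpha$, so that $|b|\le4TH^4/\epsilon\le a$. The layers of outliers are
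\begin{align*}
B_j=\Sph(V_{j-1},\,aE_j-aE_{j+1})\quad(j<T),\qquad B_T=\Sph(V_{T-1},\,aE_T-bE_*).
\end{align*}
We also use $B_j'=\Sph(V_{j-1},aE_j)$ for $j\le T$. In each case the second argument is $\succeq-(2a/\lambda)\Pi_{j-1}$, so these distributions are well defined. Now let
\begin{align*}
P_j&=\alpha\sum_{i<j}B_i+\alpha B_j'+(1-j\alpha)\gamma\qquad(1\le j\le T),\\
P_{T+1}&=\alpha\sum_{i\le T}B_i+(1-\epsilon/2)\,\Lift_{V_{T-1}}\nu_u,\\
P&=P_{T+1}+(1-\epsilon)(\phi-\tilde\phi).
\end{align*}
By Lemma~\ref{lem.last}, $P$ is a probability measure and $P\ge(1-\epsilon)\phi$. It thus has the form required in Theorem~\ref{thm.lower}. For $j\le T$, the distribution $P_j$ depends only on $V_1,\dots,V_j$.

\subsection{Each round reveals at most one subspace}

Let $k=2\lceil\log(dQ)\rceil$, so that $k\le2H$.

\begin{lemma}\label{lem.step}
Let $1\le j\le T$. Condition on $V_1,\dots,V_{j-1}$, and fix $w:\R^d\to[0,1]$. With probability at least $1-4e^{-k}$, the signed measure $\sigma=P_{j+1}-P_j$ satisfies
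\begin{align*}
|\sigma[w]|\le CH^{-17}\tau,\qquad\|\sigma[w\,zz^\top]\|_F\le CH^{-17}.
\end{align*}
\end{lemma}

\begin{proof}
Let $V=V_{j-1}$. We have
\begin{align*}
\sigma=\begin{cases}\alpha\,(B_j-B_j'+B_{j+1}'-\gamma),&j<T,\\ \alpha\,(B_T-B_T')+(1-\epsilon/2)(\Lift_V\nu_u-\gamma),&j=T.\end{cases}
\end{align*}
Every term other than $\Lift_V\nu_u$ has the form $\Sph(W,A)$ with $W\in\{V_{j-1},V_j\}$ and $\|A\|_F^2/\dim W\le4a^2/\lambda$. By Lemma~\ref{lem.spread} and \eqref{eqn.dims}, it is the lift of a $(\beta,k)$-spread measure on $S(V)$ with $\beta=6a^2/\lambda$. Hence $\sigma=\Lift_V\nu$, where $\nu$ is a combination of four measures as in Lemma~\ref{lem.rotation}, with $K=H^2$.

The measure $\sigma$ has total mass zero and mean zero. Its second moment is $\alpha(-aE_{j+1}+aE_{j+1})=0$ when $j<T$, and $(-\alpha b+(1-\epsilon/2)\kappa)E_*=0$ when $j=T$. So $\nu$ annihilates all polynomials of degree at most two.

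The conditional law of $(V_j,\dots,V_T,u)$ is invariant under $SO(V)$, and rotating these objects rotates $\nu$. Thus $\nu$ is distributed as a uniformly random rotation of a fixed measure. The remaining hypotheses of Theorem~\ref{thm.one} follow from \eqref{eqn.dims}, and $\delta\le CH^{12}a/\sqrt\lambda=CH^{-17}$. Finally, $1/\dim V\le\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Fix the random bits of the algorithm. Consider the \emph{reference run}, in which every query of round $t$ is answered exactly according to $P_t$. (If $P_t[w]=0$, we return zeros.) By induction, the queries of round $t$ depend only on $V_1,\dots,V_{t-1}$, and the output depends only on $V_1,\dots,V_T$.

\paragraph{The reference answers are valid.}
For a query $w$ of round $t$, write
\begin{align*}
P-P_t=(1-\epsilon)(\phi-\tilde\phi)+\sum_{j=t}^T(P_{j+1}-P_j).
\end{align*}
Lemma~\ref{lem.step} applies to each term of the sum, because $w$ is determined by $V_1,\dots,V_{j-1}$ when $j\ge t$. We have $T\le H$ and $4T^2Qe^{-k}\le0.01$. So with probability at least $0.99$, all queries of the reference run satisfy
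\begin{align}\label{eqn.close}
|(P-P_t)[w]|\le\tfrac12H^{-14}\tau,\qquad\|(P-P_t)[w\,zz^\top]\|_F\le\tfrac12H^{-14}.
\end{align}
We check that \eqref{eqn.close}, even without the factors $\frac12$, makes the answers valid for $P$. This is clear for $\hat m$. Let $m,M$ and $m',M'$ be the integrals of $w$ and $w\,zz^\top$ under $P$ and $P_t$ respectively, and suppose $m\ge\eta$. Then $m'\ge\eta/2$ and $|1/m-1/m'|\le2H^{-14}/(\eta^2\sqrt d)$.

The distribution $P_t$ has mean zero and covariance $I+\alpha aE_1$. Hence $0\preceq M'\preceq2aI$ and $\|M'\|_F\le3a\sqrt d$. Since $1/\eta\le H$,
\begin{align*}
\|M/m-M'/m'\|_F\le H^{-14}/\eta+6aH^{-14}/\eta^2\le7H^{-6}.
\end{align*}
This bounds the error in the weighted mean and in the weighted second moment. The reference mean has norm at most $\sqrt{2a/m'}\le2H^{7/2}$. So the covariance has Frobenius error at most $7H^{-6}(2+4H^{7/2})\le1/H\le\eta$.

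Define the oracle to give the reference answer whenever it is valid for $P$, and the exact answer otherwise. On the event \eqref{eqn.close}, the algorithm then follows the reference run.

\paragraph{The reference output is wrong.}
Condition on $V_1,\dots,V_T$. The reference output $\hat\mu$ is now fixed, and $u$ is uniform on $S(V_T)$. If $\|\hat\mu-2\Delta u\|<\Delta$, then $\hat\mu\ne0$ and $\ip{u}{\hat\mu/\|\hat\mu\|}^2>3/4$. By Markov's inequality this has probability at most $4/(3d_T)\le0.01$.

The error is therefore at least $\Delta$ with probability at least $0.98$ over the construction and the random bits. By averaging, the same holds for some fixed choice of $V_1,\dots,V_T,u$.
\end{proof}

\subsection{Application to finite datasets}\label{sec.finite}

\citet{zhu2020} work with the empirical distribution $p_n$ of $n$ points. To obtain a hard instance of this kind, draw $n\ge d^5$ independent points from $P$. With probability $1-o(1)$, at most $2\epsilon n$ of them are outliers, and the others are a Gaussian sample with mean $\mu+o(1)$ and covariance $I+o(1)$.

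The queries of the reference run do not depend on the sample. Each entry of $w\,zz^\top$ is bounded by $\|z\|^2$, which has sub-exponential norm $O(d)$ under $P$. By Bernstein's inequality and a union bound, with probability $1-o(1)$ every entry of every $(p_n-P)[w\,zz^\top]$ is $O(d\sqrt{\log(dQ)/n})$. This is at most $\frac12H^{-14}/(d+1)$, since $H\le d^{1/600}$. So \eqref{eqn.close} holds for $p_n$ without the factors $\frac12$, and the lower bound carries over at corruption level $2\epsilon$.

\section{Designing matching filter algorithms}\label{sec.upper}

In this section we show that the lower bound is attained. We first describe a filter step that works with any quadratic score, and then apply it under two assumptions on $G$. Throughout, $P$ is as in Problem~\ref{prob.mean}, $\epsilon\le1/20$, and
\begin{align*}
\eta,\tau\le\tau_0=\frac{\epsilon}{100\log d},\qquad N=2\log d .
\end{align*}
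Both algorithms run in polynomial time, and they need $\hat\Sigma$ to be accurate only in operator norm.

\subsection{Designing a general filter step}

For weights $w$, let $m(w),\mu_w,\Sigma_w$ be the total weight, mean and covariance, and put $M(w)=m(w)(\Sigma_w+I)$. If $w'\le w$, then
\begin{align*}
m(w')\Sigma_{w'}\preceq\E_P[w'(x-\mu_w)(x-\mu_w)^\top]\preceq m(w)\Sigma_w ,
\end{align*}
so $M(w')\preceq M(w)$.

\paragraph{Keeping the estimates monotone.}
Our weights will only decrease and will satisfy $m(w)\ge4/5$. To \emph{refresh} means to query the current weights, which takes one round. Let $\zeta=1/(3N)$, and take $\hat\Sigma$ symmetric. The accuracy of the oracle gives $e^{-\zeta}M(w)\preceq\hat m(\hat\Sigma+I)\preceq e^\zeta M(w)$. At the $i$-th refresh, for $1\le i\le N$, we set
\begin{align*}
A=e^{(2(N-i)+1)\zeta}\,\hat m\,(\hat\Sigma+I).
\end{align*}
The prefactor falls by $e^{2\zeta}$ each time, which absorbs the errors. Hence
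\begin{align}\label{eqn.monotone}
M(w)\preceq A\preceq2M(w),\quad\text{and successive values of $A$ decrease in the order }\preceq .
\end{align}

\paragraph{Choosing the step size.}
The next lemma is a form of the filter of \citet{dkklms2016}, with the step size found by a parallel search.

\begin{lemma}[Filter step]\label{lem.filter}
There is a two-round procedure $\textsc{Filter}(U)$ that takes a nonzero matrix $U\succeq0$ and replaces the weights $w$ by $w'\le w$ such that
\begin{align}
m(w')\ip{\Sigma_{w'}}{U}&\le71\tr U,\label{eqn.filter1}\\
\E_G[w-w']&\le\tfrac12\big(m(w)-m(w')\big)+17\tau_0 .\label{eqn.filter2}
\end{align}
After a refresh, $\ip{A}{U}\le144\tr U$.
\end{lemma}

Both algorithms begin with $\textsc{Filter}(I)$, after which the weighted second moments are finite.

\begin{lemma}[Sufficient condition for small error]\label{lem.success}
Suppose $w$ is obtained from the constant $1$ by at most $N$ filter steps, and by other decreases that together lower $\E_G[w]$ by at most $\epsilon/2$. Then $m(w)\ge1-4\epsilon$. After a refresh, $\|\hat\mu-\mu_G\|\le C\sqrt{\epsilon\|A\|}$.
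\end{lemma}

Appendix~\ref{app.filter} proves both lemmas. It remains to make $\|A\|$ small in few steps.

\subsection{Application to bounded covariance}

\begin{algorithm}[!htbp]
\caption{Excess filter $(T)$}\label{algo.excess}
\begin{algorithmic}
\State Set $w\equiv1$ and $\Lambda=144\,d^{1/T}$. Run $\textsc{Filter}(I)$ and refresh.
\For{$t=1,\dots,T$}
\State If $U=(A-\Lambda I)_+$ is nonzero, run $\textsc{Filter}(U)$ and refresh.
\EndFor
\State \Return the mean $\hat\mu$ from the last refresh.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Bounded covariance]\label{thm.cov}
For $1\le T\le\lceil\log d\rceil$, Algorithm~\ref{algo.excess} uses at most $3(T+1)$ rounds and ends with $\|A\|\le288\,d^{1/T}$. Its error is $O(\sqrt\epsilon\,d^{1/(2T)})$.
\end{theorem}

\begin{proof}
Consider an iteration that changes $A$ to $A'\preceq A$. Let $\Pi$ project onto the eigenvectors of $A'$ with eigenvalue above $\Lambda$. Then $\Pi\preceq A'/\Lambda$, so Lemma~\ref{lem.filter} gives
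\begin{align*}
\tr(A'-\Lambda I)_+=\ip{\Pi}{A'-\Lambda I}\le\ip{\Pi}{U}\le\frac{\ip{A'}{U}}{\Lambda}\le d^{-1/T}\tr(A-\Lambda I)_+ .
\end{align*}
After the first filter step, $\tr A\le144d$. At the end, $\tr(A-\Lambda I)_+\le144$, and hence $\|A\|\le2\Lambda$. The error bound follows from Lemma~\ref{lem.success}.
\end{proof}

\subsection{Application to bounded sixth moments}

Assume now that $\E_G\ip{v}{x-\mu_G}^6\le15$ for all unit vectors $v$, as holds for $N(\mu,I)$. We can then afford to confine the data to a ball in each of several eigenspaces. Set
\begin{align*}
T=\Big\lceil\frac{7\log d}{\log\log d}\Big\rceil,\quad J=\lceil\log_2(288\log d)\rceil,\quad\rho=(\log d)^{-1/4},\quad R=32\Big(\frac{2\log^2d}{\epsilon}\Big)^{1/3}.
\end{align*}

\begin{algorithm}[!htbp]
\caption{Multiscale filter}\label{algo.multi}
\begin{algorithmic}
\State Run Algorithm~\ref{algo.excess} with parameter $T$, and keep its $w$ and $A$. Set $\Lambda=2400$.
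\For{phase $t=1,\dots,T$}
\State For integers $i\ge-T$, let $W_i$ be the span of the eigenvectors of $A$ above $\Lambda+2^i$.
\State Find a center $x_0$ for an eigenbasis of $A$ (Lemma~\ref{lem.center}).
\State Set $w(x)=0$ wherever $\|\Pi_{W_i}(x-x_0)\|^2>R\dim W_i$ for some $i$. Refresh.
\While{some $\Pi_{W_i}A\Pi_{W_i}$ has more than $\rho\dim W_i$ eigenvalues above $300$}
\State Let $U$ project onto the corresponding eigenvectors. Run $\textsc{Filter}(U)$ and refresh.
\EndWhile
\EndFor
\State \Return the mean $\hat\mu$ from the last refresh.
\end{algorithmic}
\end{algorithm}

The subspaces $W_i$ stay fixed during a phase, while $A$ changes at each refresh.

\begin{theorem}[Bounded sixth moments]\label{thm.sixth}
Algorithm~\ref{algo.multi} uses $O(\log d/\log\log d)$ rounds and has error $O(\sqrt\epsilon)$.
\end{theorem}

The proof is in Appendix~\ref{app.sixth}. Each pass through the inner loop deletes mass at least $\rho/R$, so there are few passes in total. When the inner loop ends, all but a $\rho$ fraction of the large eigenvalues have moved closer to $\Lambda$ by a constant factor.

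\paragraph{Optimality.}
For fixed $\epsilon$, the oracle with $\eta=\tau_0$, $\tau=d^{-0.99}$ and $Q=d^2$ meets the assumptions of both this section and Theorem~\ref{thm.lower}. For this oracle, the round count in Theorem~\ref{thm.sixth} is optimal up to a constant factor. The same is true of Theorem~\ref{thm.cov} at every target error $\Delta$ between $\log d$ and $d^c$, where both bounds are $\Theta(\log d/\log\Delta)$.

\section{Conclusion}

We have determined how far the choice of quasi-gradient can reduce the number of iterations in robust mean estimation. A score that uses the whole excess covariance lowers the count from linear in $d$ to logarithmic. With mild tail assumptions one can save a further factor $\log\log d$. No method based on approximate weighted means and covariances saves more, because nested layers of outliers can be uncovered only one at a time.

Two questions remain. Under bounded covariance alone and at error $O(\sqrt\epsilon)$, our bounds differ by a factor $\log\log d$. Also, the quasi-gradients of \citet{zhu2020} for linear regression and for joint mean and covariance estimation use fourth moments. A lower bound for those algorithms would need layers that hide these moments too.

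\newpage
\appendix

\section{Omitted definitions and standard facts}\label{app.facts}

\paragraph{Spherical harmonics.}
We use the following facts \citep[Chapter 2]{atkinson2012}. A square-integrable function on $S^{D-1}$ has an orthogonal expansion $h=\sum_\ell h_\ell$ into harmonics of degree $\ell$. The Gegenbauer polynomial, normalized by $\Gamma_\ell(1)=1$, is
\begin{align}\label{eqn.laplace}
\Gamma_\ell(t)=\E\big(t+\mathrm{i}s\sqrt{1-t^2}\big)^\ell ,
\end{align}
where $s$ is one coordinate of a uniform point on $S^{D-2}$. It has the parity of $\ell$, and
\begin{align}\label{eqn.four}
(D^2-1)\Gamma_4(t)=(D+2)(D+4)t^4-6(D+2)t^2+3 .
\end{align}
By the Funk--Hecke formula, the average of $h_\ell$ over $\{\omega:\ip{\omega}{u}=t\}$ is $\Gamma_\ell(t)h_\ell(u)$. Hence, for $U$ uniform on $SO(D)$,
\begin{align}\label{eqn.funk}
\E\ip{h_\ell(U\omega)}{h_{\ell'}(U\omega')}=\mathbf 1\{\ell=\ell'\}\,\Gamma_\ell(\ip{\omega}{\omega'})\,\|h_\ell\|_{L^2}^2 .
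\end{align}
One coordinate of a uniform point on $S^{D-1}$ has $2i$-th moment
\begin{align}\label{eqn.spheremoments}
\frac{(2i-1)!!}{D(D+2)\cdots(D+2i-2)} .
\end{align}

\paragraph{Hypercontractivity.}
In the Frobenius metric, $SO(D)$ has Ricci curvature $(D-2)/4$ \citep[Chapter 5]{meckes2019}. By the theorems of Bakry--\'Emery and Gross, its heat semigroup at time $t$ is a contraction from $L^2$ to $L^k$ when $e^{(D-2)t/2}\ge k-1$ \citep[Chapter 5]{bakry2014}. The semigroup is an averaging operator, so this also holds for vector-valued functions.

The Laplacian of $SO(D)$ acts on $U\mapsto h_\ell(U\omega)$ as half the spherical Laplacian, with eigenvalue $-\ell(\ell+D-2)/2$. For $F_\ell(U)=\int h_\ell(U\omega)\,\nu(d\omega)$ and $\ell\le D-2$, it follows that
\begin{align}\label{eqn.hyper}
\|F_\ell\|_{L^k}\le(k-1)^{\ell(\ell+D-2)/(D-2)}\|F_\ell\|_{L^2}\le k^{2\ell}\|F_\ell\|_{L^2}.
\end{align}

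\section{Connections with earlier literature}\label{app.related}

Hiding a signal by matching moments and applying a random rotation is the method of \citet{dks2017}. Their bounds concern the number and tolerance of statistical queries, and do not distinguish between numbers of rounds. \citet{dagan2020} use moment matching to show that a single round of statistical queries cannot efficiently learn large-margin classifiers, and they ask for bounds with several rounds.

Arguments in which each round uncovers one more hidden object are standard in parallel convex optimization \citep{nemirovski1994,balkanski2018}. There a query sees the objective only near one point, whereas a weight function sees the whole distribution. \citet{simchowitz2018} prove a logarithmic lower bound on the number of matrix-vector products needed to find a top eigenvector. That obstacle is absent here, since our oracle returns the entire covariance. Our use of spherical harmonics together with hypercontractivity follows the spirit of \citet{klartag2011}.

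On the algorithmic side, \citet{lai2016} introduced the recursion on top eigenspaces that our hard distribution is designed to slow down. The potential argument in Theorem~\ref{thm.cov} is modeled on those for $\tr\Sigma_q^p$ \citep{jlt2020,dkklt2022,dkpp2022}.

\section{Proofs for Section~\ref{sec.one}}

\subsection{Proof of Lemma~\ref{lem.spread}}\label{app.spread}

Let $\xi,\xi'\in S(W)$ be independent directions drawn as in Example~\ref{ex.cov}. Their inner product is the sum over $i$ of the independent symmetric terms $(c_iD_i/D')\ip{\omega_i}{\omega_i'}$. By \eqref{eqn.spheremoments}, the even moments of $\ip{\omega_i}{\omega_i'}$ are at most those of $N(0,1/D_i)$. So the even moments of $\ip{\xi}{\xi'}$ are at most those of a centered Gaussian with variance
\begin{align*}
\sum_i\frac{c_i^2D_i}{D'^2}=\frac{\|\Pi_W+A\|_F^2}{D'^2}=\frac{1+\|A\|_F^2/D'}{D'} .
\end{align*}
Comparing with \eqref{eqn.spheremoments} again, for $2j\le k$ the moment $\E\ip{\xi}{\xi'}^{2j}$ is at most $(1+\beta)^j$ times its value for uniform $\xi,\xi'$. This settles the case $W=V$.

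Otherwise, the component of $x\sim\Sph(W,A)$ in $V$ is $r_0\xi_0+r_1\xi$. Here $r_0\sim\chi_{D-D'}$, $r_1\sim\chi_{D'}$, the vector $\xi_0$ is uniform on $S(V\cap W^\perp)$, and all four variables are independent. Write $(r_0,r_1)=r(\cos\varphi,\sin\varphi)$. Then $r\sim\chi_D$ is independent of $\varphi$. Hence $\Sph(W,A)$ is the lift of the law of $\omega=\xi_0\cos\varphi+\xi\sin\varphi$, which is symmetric. For an independent copy,
\begin{align*}
\ip{\omega}{\omega'}=\ip{\xi_0}{\xi_0'}\cos\varphi\cos\varphi'+\ip{\xi}{\xi'}\sin\varphi\sin\varphi' .
\end{align*}
Expand the $2j$-th moment. The terms with odd powers vanish, and each other term is at most $(1+\beta)^j$ times its value for uniform $\xi,\xi'$. When $\xi$ is uniform, so is $\omega$, and \eqref{eqn.spheremoments} finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem.rotation}}\label{app.rotation}

Assume $\sup\|h\|=1$, and let $F(U)=\int h(U\omega)\,\nu(d\omega)$. The map $h\mapsto F$ is bounded in $L^2$, since each $U\omega$ is uniform. By \eqref{eqn.funk}, $F=\sum_\ell F_\ell$ is an orthogonal decomposition with
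\begin{align*}
\|F_\ell\|_{L^2}=e_\ell(\nu)\,\|h_\ell\|_{L^2},\qquad\text{where }e_\ell(\nu)^2=\iint\Gamma_\ell(\ip{\omega}{\omega'})\,\nu(d\omega)\,\nu(d\omega').
\end{align*}
This identity shows that $e_\ell$ is a seminorm. The moment assumption gives $e_0(\nu)=e_1(\nu)=e_2(\nu)=0$. For $\ell\ge3$ we bound each $e_\ell(\nu_i)$ separately. Since $t^2+(1-t^2)s^2\le1$, formula \eqref{eqn.laplace} gives
\begin{align}\label{eqn.gegenbound}
|\Gamma_\ell(t)|\le\E(t^2+s^2)^{\bar\ell/2},\qquad\text{where }\bar\ell=\min(\ell,k).
\end{align}
By \eqref{eqn.spheremoments}, $\|s\|_{L^k}^2\le Ck/D$.

\paragraph{Equatorial measures.}
If $\nu_i$ is $K$-equatorial about $u$, the Funk--Hecke formula gives $e_\ell(\nu_i)=|\int\Gamma_\ell(\ip{\omega}{u})\,\nu_i(d\omega)|$. So \eqref{eqn.gegenbound} yields
\begin{align*}
e_\ell(\nu_i)\le\big(C(K^2+k)/D\big)^{\bar\ell/2}\le D^{-3\bar\ell/8}.
\end{align*}

\paragraph{Spread measures.}
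If $\nu_i$ is spread, then $e_\ell(\nu_i)=0$ for odd $\ell$. Let $t=\ip{\omega}{\omega'}$ for independent $\omega,\omega'\sim\nu_i$. Then $\|t\|_{L^k}^2\le Ck/D$, and \eqref{eqn.gegenbound} yields
\begin{align*}
e_\ell(\nu_i)\le(Ck/D)^{\bar\ell/4}\le D^{-3\bar\ell/16}.
\end{align*}
At degree four we do better. The matrix $\E\,\omega\omega^\top$ has trace one, so $\E t^2=\|\E\,\omega\omega^\top\|_F^2\ge1/D$. By \eqref{eqn.four},
\begin{align*}
(D^2-1)\,e_4(\nu_i)^2\le3(1+\beta)^2\Big(1+\frac2D\Big)\Big(1+\frac4D\Big)-6+3\le C\beta .
\end{align*}

\paragraph{Summing over degrees.}
We have shown that $e_\ell(\nu)\le C(\sqrt\beta+D^{-1/8})/D$ for $\ell\in\{3,4,5\}$, and that $e_\ell(\nu)\le4D^{-3\bar\ell/16}$ for $\ell\ge6$. The hypothesis on $k$ gives $k^2D^{-3/16}\le1/2$. By \eqref{eqn.hyper},
\begin{align*}
\Big\|\sum_{\ell\le k}F_\ell\Big\|_{L^k}\le Ck^{10}\,\frac{\sqrt\beta+D^{-1/8}}{D}+4\sum_{\ell\ge6}\big(k^2D^{-3/16}\big)^\ell\le Ck^{12}\,\frac{\sqrt\beta+D^{-1/8}}{D}.
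\end{align*}
By Markov's inequality, the norm of this sum exceeds $e$ times the bound with probability at most $e^{-k}$.

By orthogonality, $\sum_{\ell>k}F_\ell$ has $L^2$ norm at most $4D^{-3k/16}$. Except with probability $e^{-k}$, its norm is therefore at most $4(e^{1/2}D^{-3/16})^k\le CD^{-9/8}$. Adding the two parts proves the lemma. \qed

\section{Proof for Section~\ref{sec.lower}}\label{app.last}

\begin{proof}[Proof of Lemma~\ref{lem.last}]
Let $V=V_{T-1}$ and $D=d_{T-1}$, so that $D\ge H^{280}$. Let $\upsilon$ be the uniform measure on $S(V)$. Write $x=y+r\omega$ and $t=\ip{\omega}{u}$. The density of $\phi$ with respect to $\gamma=\Lift_V\upsilon$ is $\exp(2\Delta rt-2\Delta^2)$. Define
\begin{align*}
\mathcal G=\big\{|r-\sqrt D|\le H,\ |t|\le H/\sqrt D\big\},\qquad\tilde\phi=\phi(\,\cdot\mid\mathcal G).
\end{align*}
Outside $\mathcal G$, either $|r-\sqrt D|>H$ or $|\ip{x}{u}|>H/2$. Since $H\ge8\Delta$, Gaussian concentration gives $\phi(\mathcal G^c)\le Ce^{-cH^2}$. By Cauchy--Schwarz and $H\ge\log d$,
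\begin{align*}
\int\|z\|^2\,d|\phi-\tilde\phi|\le Cd\sqrt{\phi(\mathcal G^c)}\le H^{-16}/d .
\end{align*}

Next put $\xi=2\Delta H^2/\sqrt D$ and
\begin{align*}
\psi(\omega)=\mathbf 1\{|t|\le H/\sqrt D\}\exp\big(2\Delta\sqrt D\,t-2\Delta^2+\xi\big).
\end{align*}
On $\mathcal G$ we have $e^{-2\xi}\psi\le d\phi/d\gamma\le\psi$. Let $\nu_0=(1-\epsilon)\psi\,\upsilon/\phi(\mathcal G)$. The upper bound on the density gives $\Lift_V\nu_0\ge(1-\epsilon)\tilde\phi$. Integrating the lower bound over $\mathcal G$ gives
\begin{align*}
\nu_0[1]\le\frac{(1-\epsilon)e^{2\xi}}{\gamma(|r-\sqrt D|\le H)}\le1-\frac{3\epsilon}4 .
\end{align*}

The remaining mass $m_1=1-\epsilon/2-\nu_0[1]$ is thus at least $\epsilon/4$, and we use it to cancel the mean. Put $t_1=-\nu_0[t]/m_1$, so that $|t_1|\le4H/(\epsilon\sqrt D)\le H^2/\sqrt D<1$. Let $\nu_1$ be uniform on $\{\omega\in S(V):t=t_1\}$. Then $\nu_u=(\nu_0+m_1\nu_1)/(1-\epsilon/2)$ has all the stated properties.
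\end{proof}

\section{Proofs for Section~\ref{sec.upper}}

\subsection{Proofs of auxiliary lemmas}\label{app.filter}

\begin{lemma}[Centering]\label{lem.center}
Given an orthonormal basis $v_1,\dots,v_d$, one round of $O(d^{3/2})$ queries finds a \emph{center} $x_0$ with $|\ip{v_i}{x_0-\mu_G}|\le4$ for all $i$.
\end{lemma}

\begin{proof}
Query $\mathbf 1\{\ip{v_i}{x}\le j\}$ for all $i$ and all integers $|j|\le\sqrt d+4$. By Cantelli's inequality and $\epsilon\le1/20$, the true value is at most $0.15$ if $j\le\ip{v_i}{\mu_G}-3$, and at least $0.85$ if $j\ge\ip{v_i}{\mu_G}+3$. Let $\ip{v_i}{x_0}$ be the smallest $j$ whose answer is at least $1/2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.filter}]
In the first round, find a center $x_0$ for an eigenbasis of $U$. Put $g(x)=(x-x_0)^\top U(x-x_0)/\tr U$, so that $\E_G[g]\le1+16=17$. Let $L(s)=\E_P[w(1-e^{-sg})]$. In the second round, obtain estimates $\hat L(s)$ for $s=2^i\tau_0$, where $0\le i\le\lceil\log_2(1/\tau_0)\rceil$. Take the smallest such $s$ with $\hat L(s)\le70s$; the largest grid point always qualifies. Set $w'=we^{-sg}$.

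Since $1-e^{-y}\ge ye^{-y}$, we have $\E_P[w'g]\le L(s)/s\le71$. A second moment is smallest about the mean, so \eqref{eqn.filter1} follows. Together with \eqref{eqn.monotone}, it gives $\ip{A}{U}\le2(71+1)\tr U$.

For \eqref{eqn.filter2}, note that $\E_G[w-w']\le s\,\E_G[g]\le17s$. If $s=\tau_0$, we are done. Otherwise the minimality of $s$ gives $m(w)-m(w')=L(s)\ge L(s/2)\ge35s-\tau_0\ge34s$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.success}]
Let $m=m(w)$. Summing \eqref{eqn.filter2} and using $17N\tau_0\le\epsilon/2$ gives $\E_G[1-w]\le\frac12(1-m)+\epsilon$. Also $1-m\le\E_G[1-w]+\epsilon$. Hence $1-m\le4\epsilon$, and $q=wP/m$ satisfies $\TV(q,G)\le5\epsilon\le1/4$.

By \citet[Lemma 2.2]{zhu2020}, two distributions $q,G$ with $\TV(q,G)\le\delta$ satisfy
\begin{align*}
\|\mu_q-\mu_G\|\le\big(\|\Sigma_q\|^{1/2}+\|\Sigma_G\|^{1/2}\big)\sqrt{\delta/(1-\delta)} .
\end{align*}
The claim follows, because $\|\Sigma_q\|+1\le\|A\|/m$ and $\|\hat\mu-\mu_q\|\le\eta\le\epsilon$.
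\end{proof}

\subsection{Proof of Theorem~\ref{thm.sixth}}\label{app.sixth}

By Theorem~\ref{thm.cov}, $\|A\|\le288\log d\le2^J$ when the phases begin. So $W_i=\{0\}$ for $i>J$ in every phase. Write $n_i=\dim W_i$.

\paragraph{Bounding the loss from truncation.}
For $n_i>0$, the quantity $\|\Pi_{W_i}(x-x_0)\|^2/n_i$ is an average of squares $\ip{v}{x-x_0}^2$ over vectors $v$ of the eigenbasis. Under $G$, each square has $L^3$ norm at most $(15^{1/6}+4)^2\le32$. So one truncation lowers $\E_G[w]$ by at most $(32/R)^3=\epsilon/(2\log^2d)$. There are at most $T(T+J+1)\le\log^2d$ truncations, and their total cost is at most $\epsilon/2$.

\paragraph{Bounding the number of rounds.}
Consider the run up to its $\lfloor N\rfloor$-th refresh, during which \eqref{eqn.monotone} and Lemma~\ref{lem.success} apply. Suppose a pass through the inner loop uses the index $i$ and changes $w$ to $w'$. Before the pass $\ip{A}{U}>300\tr U$, so $m(w)\ip{\Sigma_w}{U}>149\tr U$.

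The projection onto $W_i$ of the support of $w$ lies in a ball of radius $\sqrt{Rn_i}$, and so does $\Pi_{W_i}\mu_{w'}$. The range of $U$ lies in $W_i$. By \eqref{eqn.filter1},
\begin{align*}
149\tr U<\E_P\big[w\|U(x-\mu_{w'})\|^2\big]\le71\tr U+4Rn_i\big(m(w)-m(w')\big).
\end{align*}
Since $\tr U>\rho n_i$, the pass deletes mass at least $\rho/R$. The total deleted mass is at most $4\epsilon$, so there are at most $4\epsilon R/\rho=O((\log d)^{11/12})$ passes.

The number of refreshes is thus at most $2T+1+O((\log d)^{11/12})<\lfloor N\rfloor$. Hence the algorithm stops before reaching the limit, after $O(\log d/\log\log d)$ rounds.

\paragraph{Progress in one phase.}
Let $A$ and $A'\preceq A$ be the matrices at the start and end of a phase. Let $W_i'$ be the span of the eigenvectors of $A'$ with eigenvalue above $\Lambda+2^i$, and let $n_i'=\dim W_i'$. We claim that
\begin{align}\label{eqn.recurrence}
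n_i'\le n_{i+2}+\rho\,n_{i-1}\qquad\text{for all }i>-T .
\end{align}
Let $Z$ be the span of the eigenvectors of $\Pi_{W_{i-1}}A'\Pi_{W_{i-1}}$ with eigenvalue above $300$. The inner loop has ended, so $\dim Z\le\rho n_{i-1}$. If \eqref{eqn.recurrence} fails, some unit vector $v\in W_i'$ is orthogonal to both $W_{i+2}$ and $Z$.

Put $v_1=\Pi_{W_{i-1}}v$, which is also orthogonal to $Z$. Since $A'\succeq\Lambda vv^\top$,
\begin{align*}
\Lambda\|v_1\|^4\le v_1^\top A'v_1\le300\|v_1\|^2 ,
\end{align*}
and so $\|v_1\|^2\le1/8$. Expanding $v$ in the eigenbasis of $A$ and using $v\perp W_{i+2}$, we get
\begin{align*}
v^\top Av\le\Lambda+2^{i-1}+2^{i+2}\|v_1\|^2\le\Lambda+2^i<v^\top A'v .
\end{align*}
This contradicts $A'\preceq A$, and proves \eqref{eqn.recurrence}.

\paragraph{Solving the recurrence.}
Let $y=\rho^{-1/3}=(\log d)^{1/12}$. Before the first phase, $n_i\le d\,y^{J-i}$ for all $i$. Since $y^{-2}+\rho y=2(\log d)^{-1/6}$, induction with \eqref{eqn.recurrence} shows that after $t$ phases
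\begin{align*}
n_i\le d\,y^{J-i}\big(2(\log d)^{-1/6}\big)^t\qquad\text{for all }i\ge t-T .
\end{align*}
For $t=T$ and $i=0$, the right side is $d^{1-7/6+o(1)}<1$. Thus $\|A\|\le\Lambda+1$ at the end, and Lemma~\ref{lem.success} gives error $O(\sqrt\epsilon)$. \qed

\end{document}
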